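# Exponential lower bounds for affine scaling and the primal barrier Newton method, with a separation from the primal-dual method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal affine-scaling algorithm is shown to need a number of iterations exponential in the dimension, on linear programs whose data and starting point have polynomial bit length. The result covers Dikin's original method and the long-step method with any fixed step fraction up to one half. It also holds for Newton's method on the logarithmic barrier function with a fixed, sufficiently small barrier parameter. Convex quadratic programs are constructed on which the primal Newton iteration takes exponentially many steps from the analytic centre, for every constant step radius up to one. With a suitable radius and initial multipliers, the primal-dual iteration approximately minimizes the same barrier function in polynomially many steps.

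## 1. Introduction

This paper concerns the number of iterations that interior-point methods need for the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad c(x)=Jx+c(0)\ge 0, \tag{1}$$

where $f$ is linear or convex quadratic, with Hessian $H$, and $J$ has $p$ rows. The methods are based on the barrier function

$$\phi(x,\mu)=f(x)-\mu\sum_{i=1}^p\log c_i(x). \tag{2}$$

Conn, Gould, Orban and Toint (2000) minimize $\phi$ for each fixed $\mu$ by a trust-region method. They replace its exact Hessian (the *primal* model) by a matrix built from independent dual variables (the *primal-dual* model), because primal iterates are observed to slow down near the boundary. We ask how severe this slowdown can be. When $H=0$ and $\mu\to0$, the primal direction becomes the affine-scaling direction of Dikin (1967). The question therefore includes the old problem of whether affine scaling is a polynomial algorithm.

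We prove the following results for programs with $O(n)$ variables and bit length polynomial in $n$.

- On a linear program with $O(n)$ constraints, started at a given point of polynomial bit length, Dikin's method needs at least $2^{n-2}$ iterations for every constant radius in $(0,1]$ (Theorem 2).
- On a second linear program, the same bound holds for every step-size rule under which no slack loses more than half its value and no step is shorter than a fixed tolerance in the local norm (Theorem 4). Both bounds extend to the primal Newton method with small fixed $\mu$.
- On a convex quadratic program started at its analytic centre, the primal Newton method needs at least $2^{n-2}$ iterations for every constant radius in $(0,1]$. For the same $\mu$ and one of these radii, the primal-dual method with large initial multipliers needs $O(n^7)$ (Theorems 1 and 3).

It matters that $\mu$ is fixed, since primal methods which reduce $\mu$ gradually are polynomial (Nesterov and Nemirovskii, 1994). Our constants are very large, and the results are asymptotic.

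Affine scaling was rediscovered by Barnes (1986) and by Vanderbei, Meketon and Freedman (1986). The long-step method converges for step fractions up to $2/3$ (Tsuchiya and Muramatsu, 1995), and may fail for fractions near one (Mascarenhas, 1997). The work closest to ours is that of Megiddo and Shub (1989). They showed that the *continuous* trajectories can pass near all vertices of the cube of Klee and Minty (1972); such paths are related to the parametric examples of Murty (1980). To our knowledge, no superpolynomial bound in the input length was known for the convergent discrete methods.

Among other lower bounds, that of Todd and Ye (1996) is polynomial in $p$. Deza, Nematollahi, Peyghami and Terlaky (2006), from whom we take the idea of adding parallel redundant constraints to a cube, use exponentially many constraints. Allamigeon, Benchimol, Gaubert and Joswig (2018) use data of exponential bit length. The comparisons of the two models by Conn, Gould and Toint (1994) and Wright (1995) are local.

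The obstacle to discretizing a long trajectory is that its route depends on exponentially small differences between reciprocal slacks, while each finite step makes a much larger error. However, finite steps also tend to equalize reciprocal slacks that move together, an effect related to the unique limiting direction found by Megiddo and Shub. We use parallel constraints to shift the equilibrium of this process to the differences that a long route requires. The errors then restore the route.

## 2. Notation and assumptions

### 2.1. Basic notation and assumptions on the problem

Let $\mathcal F$ be the feasible set of (1). We assume that

**AS.1** $H$ is positive semidefinite and $\mathcal F$ is bounded, and

**AS.2** the starting point satisfies $c(x_0)>0$.

We write $[x]_j$ for a component of $x$, $e$ for the vector of ones, $e_n$ for the $n$-th coordinate vector, $C=\operatorname{diag}(c(x))$ and $Z=\operatorname{diag}(z)$. The local norm is $\|s\|_x=\|C^{-1}Js\|$, where $\|\cdot\|$ is Euclidean. The symbol $\operatorname{err}(a)$ denotes a number, or a vector with components, of modulus at most $a$. Throughout, $n\ge2$ and $\Gamma\ge1$ are integers, $N=2^n$, and arithmetic is exact.

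Suppose a step changes a slack by the relative amount $u$. The *linearized change* of its reciprocal $y$ is $g=-yu$, and the true new value is

$$y^{\rm new}=y+g+\frac{yu^2}{1+u}=\frac{y^2}{y-g}\overset{\rm def}{=}\Psi(y,g). \tag{3}$$

### 2.2. A counting lemma

**Lemma 1.** *Let $\tau_1,\dots,\tau_n>6$, and let nonzero numbers $\rho_1,\dots,\rho_n$ be attached to each of the iterates $0,\dots,k$. Suppose that $\rho_n\ge\tau_n/3$ initially, that $|\rho_m|\le2$ just after each change of sign of $\rho_m$, and that, at every iterate and for $m\ge2$,*

$$|\rho_m|\ge\tau_m/3\ \Rightarrow\ \rho_{m-1}\ge\tau_{m-1}/3,\qquad |\rho_m|\le2\ \Rightarrow\ \rho_{m-1}\le-\tau_{m-1}/3 .$$

*If $k<2^{n-2}$, then $\rho_n>2$ throughout.*

*Proof.* Say that $\rho_m$ alternates $q$ times if there are $q+1$ iterates at which $|\rho_m|\ge\tau_m/3$ with alternating signs. Between any two successive ones lies an iterate with $|\rho_m|\le2$, so $\rho_{m-1}$ alternates $2q$ times. If $|\rho_n|\le2$ at some iterate, then $\rho_{n-1}$ alternates once. Hence $\rho_1$ alternates $2^{n-2}$ times, which is impossible. □

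## 3. The algorithms

### 3.1. The primal and primal-dual iterations

Both iterations use the equations

$$(H+J^TC^{-1}ZJ)\Delta x=-\nabla_x\phi(x,\mu),\qquad \Delta z=\mu C^{-1}e-z-C^{-1}ZJ\Delta x. \tag{4}$$

> **Algorithm 3.1: Barrier iteration for fixed $\mu$**
>
> **Step 0: Initialization.** The point $x_0$ is given, together with $z_0>0$ in the primal-dual version. Set $k=0$.
>
> **Step 1: Direction.** In the primal version, set $z_k=\mu C(x_k)^{-1}e$. Solve (4) at $(x_k,z_k)$.
>
> **Step 2: Step.** Choose $t_k>0$ and set $x_{k+1}=x_k+t_k\Delta x$. In the primal-dual version, set $z_{k+1}=z_k+t_k\Delta z$. Increase $k$ and return to Step 1.

When $H=0$, we also allow $\mu=0$ in the primal version. This means affine scaling, with $\Delta x=-(J^TC^{-2}J)^{-1}\nabla f$.

### 3.2. The step sizes

We consider two classes of rules. The first is

**AS.3** (short steps) there are radii $\theta_k\in[\bar\theta/\Gamma,\bar\theta]$, for some $\bar\theta\in(0,\Gamma]$, such that

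$$t_k=\min\big[1,\ \theta_k/\|\Delta x\|_{x_k},\ \theta_k/\|Z_k^{-1}\Delta z\|\big].$$

The last two terms coincide in the primal version, and only the middle one is used when $\mu=0$. Dikin's method is the case $\mu=0$, $\theta_k=1$. The second class is

**AS.4** (general steps) $c(x_{k+1})\ge\frac12c(x_k)$ for all $k$, and $\|x_{k+1}-x_k\|_{x_k}\ge1/\Gamma$ except when $\mu>0$ and $t_k=1$.

This includes moving a fraction between $1/\Gamma$ and $1/2$ of the way to the boundary. It puts no limit on the growth of a slack.

## 4. Complexity theory for short steps

### 4.1. The primal-dual iteration

The upper bound adapts the argument of Monteiro, Adler and Resende (1990) to positive $\mu$ and infeasible multipliers.

**Theorem 1.** Suppose that AS.1–AS.2 hold, that $\zeta\ge3\mu>0$ and that $z_0=\zeta C(x_0)^{-1}e$. Suppose that $d_0=\nabla f(x_0)-J^Tz_0$ satisfies $|\langle d_0,x-x'\rangle|\le\zeta$ for all $x,x'\in\mathcal F$. Let $\ell=\log(\zeta/\mu)$, and run the primal-dual version under AS.3 with constant radius $\theta=1/(60\sqrt p\,\ell)$. Then, for $k=\lceil360p\ell^2\rceil$,

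$$f(x_k)-\min_{\mathcal F}f\le4p\mu,\qquad \phi(x_k,\mu)-\min\phi(\cdot,\mu)\le2p\mu .$$

At the analytic centre $J^Tz_0=0$, so the condition on $d_0$ holds whenever $\zeta\ge\|\nabla f(x_0)\|\operatorname{diam}\mathcal F$.

*Proof.* Write $w=Cz$, $u=C^{-1}J\Delta x$, $v=Z^{-1}\Delta z$ and $d=\nabla f-J^Tz$. At iterate $l$, let $\beta=\prod_{i<l}(1-t_i)$ and $m=\mu+\beta(\zeta-\mu)$. From (4), $H\Delta x-J^T\Delta z=-d$ and $u_i+v_i=\mu/w_i-1$. Hence $d=\beta d_0$ and

$$w_i^{\rm new}-m^{\rm new}=(1-t)(w_i-m)+t^2w_iu_iv_i .$$

The last term has modulus at most $\theta^2w_i\le2\theta^2w_i^{\rm new}$. By induction,

$$|w_i-m|\le\big[(1-2\theta^2)^{-l}-1\big]m\le m/2\qquad(l\le k).$$

Every step of local length one is feasible, and $\beta\zeta\le m$. Therefore

$$\sum_iw_iu_iv_i=\langle\Delta x,H\Delta x\rangle+\langle d,\Delta x\rangle\ge-m\|u\|.$$

It follows that $\frac m2\|u\|^2\le\sum_iu_i(\mu-w_i)+m\|u\|\le(\frac32\sqrt p+1)m\|u\|$. Thus $\|u\|\le5\sqrt p$, $\|v\|\le6\sqrt p$ and $t\ge\theta/(6\sqrt p)$.

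At iterate $k$ we then have $\beta\le\mu/\zeta$ and $\mu/2\le w_i\le3\mu$. For strictly feasible $x'$, put $a_i=c_i(x')/c_i(x_k)$. Convexity gives $f(x_k)-f(x')\le\sum_iw_i(1-a_i)+\mu$, which proves the first bound. The second follows because

$$w_i(1-a_i)+\mu\log a_i\le w_i-\mu-\mu\log(w_i/\mu)\le\mu. \qquad\square$$

### 4.2. A cube with parallel constraints

In the rest of this section, $M=2^{10^8\Gamma n}$ and $\tau_j=M^j$. With $[x]_0=0$, consider the $4n$ constraints

$$c_j^\pm(x)\overset{\rm def}{=}2^j-[x]_{j-1}\pm[x]_j\ge0,\qquad c_j^\pm(x)+1/\tau_{j-1}\ge0\qquad(j=1,\dots,n). \tag{5}$$

On this cube, $[x]_j$ ranges between $\pm(2^{j+1}-2)$, and so $c_j^++c_j^-\ge4$. We call the constraints of index $j$ *level* $j$. Its *near side* has the sign $\epsilon_j$ for which $c_j^{\epsilon_j}$ is smaller, with ties broken arbitrarily. The slacks on the *far side* are at least 2.

Let $b$ be minus the sum of the logarithms of the slacks in (5), and let $\omega=\nabla b(x)$. Let $Y_j$ be the sum of the two reciprocal slacks on the near side of level $j$, and put $\rho_j=\epsilon_jY_j$.

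Fix $\lambda\le10^{-6}$. Consider a step $s$ for which the largest relative change $\nu$ of these slacks is at most $\lambda$, and put $F=\nabla^2b(x)s$. On the near side of level $j$, let $G_j$ be the sum of the linearized changes, $E_j$ the sum of the remainders $yu^2/(1+u)$ in (3), and $u_j$ the relative change of $c_j^{\epsilon_j}$. Set $Y_{n+1}=G_{n+1}=E_{n+1}=0$. The reciprocal slacks on a far side sum to at most one, so

$$\omega_j=Y_{j+1}-\rho_j+\operatorname{err}(2),\qquad F_j=G_{j+1}-\epsilon_jG_j+\operatorname{err}(2\lambda), \tag{6}$$

$$\omega_j^{\rm new}=\omega_j+F_j+E_{j+1}-\epsilon_jE_j+\operatorname{err}(4\lambda^2), \tag{7}$$

$$0\le E_j\le2\lambda|G_j|,\qquad \tfrac12|u_j|Y_j\le|G_j|\le|u_j|Y_j. \tag{8}$$

The sign $\epsilon_j$ can change only if $Y_j\le2$ both before and after the step. In all cases,

$$\rho_j^{\rm new}=\rho_j+\epsilon_jG_j+\operatorname{err}(2\lambda|G_j|+5). \tag{9}$$

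The next lemma describes the restoring effect of the remainders.

**Lemma 2.** *Suppose that $j<n$, $Y_{j+1}\ge1000\tau_j$ and $|\omega_j|\le3\tau_j$. Then*

$$\omega_j^{\rm new}=(1-\kappa)\omega_j+\kappa\tilde\tau+F_j+\operatorname{err}(4\lambda|F_j|+1),$$

*where $|\tilde\tau-\tau_j|\le\tau_j/100$ and $0.9\,(G_{j+1}/Y_{j+1})^2\le\kappa\le1$.*

*Proof.* Write $Y=Y_{j+1}$ and $G=G_{j+1}$. By (6), $\epsilon_j=+1$ and $Y_j=Y(1+\operatorname{err}(0.004))$.

For $i\in\{j,j+1\}$, put $y=1/c_i^{\epsilon_i}$, $u=u_i$, $\eta=\tau_{i-1}/y\le1/900$ and $\chi=\eta/(1+\eta)$. The parallel slack has reciprocal $\chi y$ and relative change $\chi u$. Hence

$$V_i\overset{\rm def}{=}Y_i-\tau_{i-1}=y(1-\eta\chi),\qquad G_i=-yu(1+\chi^2),\qquad E_i=\frac{yu^2}{1+u}+\frac{\chi^3yu^2}{1+\chi u}.$$

Comparing these expressions gives

$$\Big|E_i-\frac{G_i^2}{V_i-G_i}\Big|\le4\eta^2yu^2\le\frac{5\tau_{i-1}^2G_i^2}{Y_i^3}.$$

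For $i=j$ we may replace $G_j$ by $G$ in this estimate, at a cost of at most $4\lambda|G-G_j|\le4\lambda(|F_j|+2\lambda)$. Let $\kappa=G^2/[(V_{j+1}-G)(V_j-G)]$, which lies between $0.9$ and $1.1$ times $(G/Y)^2$. Then

$$E_{j+1}-E_j=-\kappa(V_{j+1}-V_j)+\operatorname{err}\big(0.007\kappa\tau_j+4\lambda(|F_j|+2\lambda)\big).$$

By (6), $V_{j+1}-V_j=\omega_j-\tau_j+\tau_{j-1}+\operatorname{err}(2)$. The result now follows from (7). □

We call a point *primed* if

$$\tfrac12\tau_n\le\rho_n\le\tfrac32\tau_n\quad\text{and}\quad0.8\tau_j\le\omega_j\le2.2\tau_j\quad(j<n).$$

We call a step *regular* if

- (i) $\nu\le\lambda$;
- (ii) $|F_j|\le1$ for $j<n$, and $F_n\ge-1$;
- (iii) $\nu\ge\lambda/(3\Gamma n)-1/M$ whenever $Y_n\le\tau_n/8$.

Let $\pi_m=-\prod_{i>m}\epsilon_i$. For a regular step, (6) gives $\pi_m\epsilon_mG_m\ge-2n$ and $\big||G_i|-|G_m|\big|\le2n$ for all $i,m\le n$. With (9), this yields

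$$\pi_m(\rho_m^{\rm new}-\rho_m)\ge\tfrac12|G_m|-7n. \tag{10}$$

**Lemma 3.** *After $k\le N$ regular steps from a primed point,*

$$\tfrac12\tau_j\le\omega_j\le3\tau_j\qquad(j<n). \tag{11}$$

*Proof.* Assume (11) at iterates $0,\dots,k-1$. Fix $j<n$ and let $m=j+1$. Call a step *inner* if it starts with $Y_m<1000\tau_j$, and *outer* otherwise.

By (6)–(8), an inner step changes $\omega_j$ by at most $4\lambda|G_m|+3$. Define $d_0=\tau_j/5$, and set $d_{l+1}=d_l+4\lambda|G_m|$ for inner steps and $d_{l+1}=(1-\kappa)d_l$ for outer steps. By Lemma 2, the distance from $\omega_j$ to $[0.99\tau_j,2\tau_j]$ at iterate $l$ is at most $d_l+3l$. It therefore suffices to prove that $d_l\le\tau_j/5$ for $l\le k$.

A *visit* is a maximal run of iterates, of index below $k$, at which $Y_m\le\tau_m/8$. During a visit, (6) and (11) give successively

$$\tau_{i-1}/3\le Y_i\le4\tau_{i-1}\qquad(i=m+1,\dots,n). \tag{12}$$

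Thus $\pi_m$ is constant during a visit, and $Y_n\le\tau_n/8$. All inner steps occur during visits. Consider a visit which contains one, and at whose start $d_l\le\tau_j/5$.

At iterate 0 we have $Y_m\ge\tau_n/3$. Hence the visit begins later, with $Y_m\ge\tau_m/16$. Its existence also implies $(1+\lambda)^N\ge8/3$, and so $\lambda\ge1/(2N)$.

Before the first inner step of the visit, every level has $Y_i\ge Y_m/2$. This follows from (12) for $i>m$, and from (6) and (11) for $i<m$. Each $c_i^{\epsilon_i}$ is then at most $1/M$, so $\|s\|_\infty\le n\nu/M$. The far slacks consequently change by relative amounts smaller than $\nu$. Therefore $\nu=|u_i|$ for some $i$, and (8) gives $\nu\le4(|G_m|+2n)/Y_m$. By (iii),

$$\frac{|G_m|}{Y_m}\ge\frac{\lambda}{12\Gamma n}-\frac nM\ge\frac{\lambda}{24\Gamma n}.$$

Each of these steps reduces $\log Y_m$ by at most $2|G_m|/Y_m$, and together they reduce it by at least $\log(M/16000)$. Summing over them,

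$$\sum\kappa\ge\frac{0.9\lambda}{48\Gamma n}\log\frac M{16000}\ge10^6\lambda .$$

Since $10^6\lambda\le1$, we have $d_l\le\tau_j/5-10^5\lambda\tau_j$ when the first inner step begins.

Now sum (10) from the first to the last inner step of the visit. The total change in $\rho_m$ is at most $3000\tau_j$, so $\sum|G_m|\le6000\tau_j+14nN\le7000\tau_j$. The inner steps thus add at most $28000\lambda\tau_j$ to $d_l$, which remains below $\tau_j/5$. □

**Lemma 4.** *After $k<2^{n-2}$ regular steps from a primed point, $2<\rho_n\le2\tau_n$ and $[x]_n<0$. The sum of $|G_n|$ over these steps is at most $4\tau_n$.*

*Proof.* By (6) and (11), Lemma 1 applies, so $\rho_n>2$ throughout. Summing (10) with $\pi_n=-1$ gives both upper bounds. Finally, $c_n^+\le2/Y_n<1$, and so $[x]_n=c_n^+-2^n+[x]_{n-1}<0$. □

### 4.3. Linear programs

**Theorem 2.** Consider minimizing $-[x]_n$ subject to (5), with each constraint listed $r=10^{12}\Gamma^2$ times. Let $[x_0]_j=2-2^{j+1}+j/\tau_n$ and $0\le\mu\le1/(r\tau_n^4)$. Under AS.3, the primal iterates satisfy $[x_k]_n<0$ for all $k<2^{n-2}$, although $[x]_n=2^{n+1}-2$ at the solution.

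*Proof.* At $x_0$ every $c_j^+$ equals $1/\tau_n$, so $Y_j=\tau_n+\tau_n\tau_{j-1}/(\tau_n+\tau_{j-1})$. By (6), $x_0$ is primed. Let $\lambda=\bar\theta/\sqrt r$, so that (i) holds for all steps.

Suppose the first $k<2^{n-2}$ steps are regular. The next step satisfies

$$F=\alpha(e_n-r\mu\omega)$$

for some $\alpha>0$, with $t_k=r\mu\alpha$ if $\mu>0$. Lemma 4 gives $\omega_n<0$, and hence $\alpha\le F_n\le\lambda Y_n+2\lambda\le\tau_n$. Together with (11), this proves (ii), and also that $t_k<1$ if $\mu>0$. The step therefore has local length $\theta_k$, so $\nu\ge\theta_k/\sqrt{4nr}\ge\lambda/(3\Gamma n)$. It is thus regular, and the theorem follows by induction and Lemma 4. □

For $\Gamma=1$, this program has $O(n)$ constraints with coefficients $0,\pm1$, and its right-hand sides and starting point have $O(n^2)$ bits per entry. The proof also shows that $\|\Delta x\|_{x_k}>1$ when $\mu>0$. The damped Newton rule $t_k=1/(1+\|\Delta x\|_{x_k})$ is therefore covered by $\Gamma=2$.

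### 4.4. Starting from the analytic centre

We now add a variable $\xi$ which acts as a timer. While it travels to its bound, the iterates move from the centre to a primed point. After that, the effective objective is $-[x]_n$. Define

$$r=10^{12}\Gamma^2n^2,\qquad \mu'=\tau_n^{-4},\qquad h=\frac1{64N^2},\qquad R=\frac{\tau_n}h,$$

$$q=(\tau_1/\tau_n,\dots,\tau_{n-1}/\tau_n,-1)^T,\qquad a=e_n-q .$$

The program is

$$\begin{array}{ll}\text{minimize}&f(x,\xi)=\xi-\langle q,x\rangle+\tfrac12\mu'h\xi^2\\ \text{subject to}&(5),\quad\sigma\overset{\rm def}{=}R+\xi+\langle a,x\rangle\ge0,\quad\sigma'\overset{\rm def}{=}R-\xi\ge0,\end{array} \tag{13}$$

with each constraint listed $r$ times.

**Theorem 3.** Apply the primal version to (13) under AS.3, with $\mu=\mu'/r$. Start at the analytic centre, or at any strictly feasible point with $|\xi|\le8N$ and $\|\omega\|_\infty\le1$. Then $f$ exceeds its minimum by more than one at every iterate $k<2^{n-2}$.

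*Proof.* On the feasible set, $|\langle a,x\rangle|\le6N$, $h|\xi|\le2\tau_n$ and $\sigma'\le3R$. At the analytic centre, $\sigma=\sigma'$ and $\omega=a/\sigma$, so the stated conditions hold there. No slack changes by a relative amount above $\lambda=\bar\theta/\sqrt r\le10^{-6}/n$.

Let $\alpha=t_k/\mu'$, and let $g$ and $g'$ be the linearized changes of $1/\sigma$ and $1/\sigma'$. With $\delta\xi$ denoting the step in $\xi$, the Newton equations read

$$F=\alpha q+ga-\alpha\mu'(\omega-a/\sigma),\qquad h\,\delta\xi=g-g'-\alpha-\alpha\mu'(h\xi-1/\sigma+1/\sigma').$$

We shall verify inductively that

$$\|\omega\|_\infty\le5\tau_n,\qquad1/\sigma\le5\tau_n,\qquad\sigma'\ge R/2. \tag{14}$$

At such a point, $|g|\le5\lambda\tau_n$ and $h|\delta\xi|\le h\lambda\sigma'\le3\lambda\tau_n$, so the second equation gives $\alpha\le\tau_n$. Hence $t_k<1$, the step has local length $\theta_k$, and

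$$F=\alpha q+ga+\operatorname{err}(1/\tau_n),\qquad h\,\delta\xi=g-\alpha+\operatorname{err}(1/\tau_n). \tag{15}$$

*First phase.* This lasts up to the first iterate with $\sigma<1$. Its steps have $|g|\le\lambda$, so $F=\alpha q+\operatorname{err}(1)$ and $h\,\delta\xi=-\alpha+\operatorname{err}(1)$. Let $T$ be the sum of the $\alpha$'s so far. Then $h\sigma=\tau_n-T+\operatorname{err}(N)$. Thus $T\le1.01\tau_n$, and $T\ge0.99\tau_n$ whenever $\sigma\le2N$.

By (6), $|G_j|\le2\alpha+2n$ and $\alpha\le\lambda Y_n+2$. Summing (7) and then using (6), we obtain

$$\omega_j=q_jT+\operatorname{err}(8\lambda T+N),\qquad\rho_j\ge0.9T-2nN,\qquad Y_n\le1.1T+2N. \tag{16}$$

In particular, (14) holds throughout this phase.

Fix $j<n$. At the first iterate with $T\ge2000\tau_j$ we have $T\le3000\tau_j$, and so $\omega_j=q_jT+\operatorname{err}(0.03\tau_j)$. From then on $Y_{j+1}\ge1000\tau_j$, and Lemma 2 gives inductively

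$$0.9q_jT-0.03\tau_j-3k\le\omega_j\le1.01(\tau_j+q_jT)+3k .$$

Here we use that $\tilde\tau$ lies between these bounds, and that they imply $|\omega_j|\le3\tau_j$. If the phase ends, then $q_jT=\tau_j(1+\operatorname{err}(0.01))$ at its end. With (16), this shows that $x$ is then primed.

*Second phase.* We show inductively that the steps in $x$ are regular and that $|g-\alpha|\le1/N$. Let $T'$ be the sum of the $\alpha$'s in this phase.

For the earlier steps, $\alpha=|G_n|+\operatorname{err}(2)$, so Lemma 4 gives $T'\le4\tau_n+N$. By (3),

$$\tfrac34+T'\le1/\sigma\le5\tau_n .$$

With Lemmas 3 and 4, this proves (14). For the next step, $|\delta\xi|\le\lambda\sigma+12N\le13N$. Hence (15) gives $|g-\alpha|\le1/N$ and $F=\alpha e_n+\operatorname{err}(1)$, which proves (ii).

To prove (iii), suppose that $Y_n\le\tau_n/8$. Each step has reduced $\rho_n$ by at most $\alpha+2$, so $1/\sigma\ge T'\ge\tau_n/4$. The relative change of $\sigma$ is therefore at most

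$$4(|G_n|+3)/\tau_n\le\nu/2+12/\tau_n,$$

and that of $\sigma'$ is at most $1/\tau_n$. Since the step has local length $\theta_k$,

$$\nu+1/M\ge\theta_k/\sqrt{(4n+2)r}\ge\lambda/(3\Gamma n).$$

This completes the induction.

Finally, $f=\sigma-R-[x]_n+\frac12\mu'h\xi^2$, where the last term lies in $[0,1]$. Thus $\min f\le-R-2N+3$. At each iterate, either $\sigma\ge2N$, or $[x]_n<0$ by (16) or Lemma 4. In both cases $f\ge-R$. □

Take $\Gamma=1$ and start (13) at its analytic centre. Theorem 1 applies with $\zeta=12R$, $p=O(n^3)$ and $\ell=O(n^2)$. For the same starting point, barrier parameter and radius, the primal-dual version therefore needs $O(n^7)$ iterations and the primal version at least $2^{n-2}$.

## 5. Complexity theory for long steps

Under AS.4, a single step could jump over the scale at which a parallel constraint acts. We prevent this with auxiliary variables whose bounds stop the step at that scale. We also repeat the parallel constraints often enough to absorb the larger errors.

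### 5.1. The linear program

Let $A\ge200$ be an absolute integer constant, and now put

$$B=2^{An\Gamma},\quad M=B^{An\Gamma},\quad\tau_j=M^j,\quad L=\log_2\tau_n,\quad K=L^6,\quad\varpi=B^{1/4}.$$

We choose $A$ so large that $10^4L^2KN\le B^{1/10}$ for all $n$ and $\Gamma$. This inequality justifies the comparisons of size made below.

With $w_1=0$, we minimize $-[x]_n$ subject to

$$\begin{array}{ll}c_j^\pm\overset{\rm def}{=}2^j-[x]_{j-1}-w_j\pm[x]_j\ge0&(j=1,\dots,n),\\ c_j^\pm+1/\tau_{j-1}\ge0,\ \text{ listed }K\text{ times}&(j=1,\dots,n),\\ 0\le w_j\le1/\tau_{j-1}&(j=2,\dots,n).\end{array} \tag{17}$$

At the starting point, all $c_j^+$ and $w_2,\dots,w_n$ equal $1/\tau_n$. The bit length of these data is polynomial in $n$ and $\Gamma$.

Define $\epsilon_j$, $\pi_j$, $Y_j$ and $G_j$ as before, with sums over the $K+1$ near slacks. In this section we put

$$y_j=1/c_j^{\epsilon_j},\qquad\rho_j=\epsilon_jy_j,\qquad P_j=1/w_j,\qquad Q_j=1/(\tau_{j-1}^{-1}-w_j).$$

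Then $Y_j=y_j+Ky_j\tau_{j-1}/(y_j+\tau_{j-1})$. Far slacks exceed one, and no slack changes by more than $4N$ in a step. By AS.4, $y_j\le2$ just after a change of side.

The *input* to the near slack of level $j$ is $G_j$. The input to the slack $w_j$ is the linearized change of $P_j-Q_j$, and the input to its complementary slack is the negative of this. By (3), a slack with reciprocal $y$ and input $G$ has

$$y^{\rm new}=\Psi(y,G/\gamma),\qquad G/\gamma\le y/2. \tag{18}$$

In the three cases, $\gamma$ is respectively

$$1+\frac K{(1+y/\tau_{j-1})^2},\qquad1+\frac{Q_j^2}{P_j^2},\qquad1+\frac{P_j^2}{Q_j^2}.$$

We consider at most $N$ steps satisfying AS.4. Until the proof of Theorem 4, we also assume that

**AS.5** each step has local length at least $1/\Gamma$ and, for some $\alpha\ge0$ depending on the step, $\epsilon_jG_j=\pi_j\alpha+\operatorname{err}(\varpi)$ for all $j$, while the input to $w_j$ is $\pi_{j-1}\alpha+\operatorname{err}(\varpi)$ for $j\ge2$.

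We call $\alpha$ the *duration* of the step. According to the sign in AS.5, a slack is *pushed* (input $\alpha+\operatorname{err}(\varpi)$) or *pulled* (input $-\alpha+\operatorname{err}(\varpi)$). We use the following consequences of (3) and (18) without further comment.

- A pulled reciprocal falls by at most $\alpha+\varpi$ and rises by at most $2\varpi$. The same is true of $Y_j$.
- A pushed reciprocal changes by an amount between $\alpha/\gamma-\varpi$ and $2(\alpha+\varpi)$.
- For a pushed level, $Y_j$ changes by an amount between $\alpha-\varpi$ and $2(\alpha+\varpi)$, and $\alpha\le\varpi+Y_j/2$.

### 5.2. Crossing times and synchronization

**Lemma 5.** *Along consecutive steps, let $T$ be an initial value $T_0\le\tau_n$ plus the elapsed duration.*

*(i) Let $y_*\ge5N\varpi$, and let a slack initially have reciprocal $y\le T_0/\bar\gamma$. Suppose that it is pulled, with $\gamma\le\bar\gamma$ and $\alpha\le T$, until $y\le y_*$ first holds. Then $T\le32L^2T_0$ up to and including that moment.*

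*(ii) Suppose that $\pi_j$ is constant and that $y_j\le5N\varpi$ initially. Then the steps up to the last one which starts or ends with $\epsilon_j\ne\pi_j$ have total duration at most $B$.*

*Proof.* (i) Define $\tilde y$ by $\tilde y^{\rm new}=\Psi(\tilde y,-\alpha/\bar\gamma)$, with the same initial value as $y$. This map is increasing and 1-Lipschitz, and $0<\partial_g\Psi\le4$ for $g\le y/2$. Hence $y\le\tilde y+4N\varpi$.

The quantity $X=T_0/(\bar\gamma\tilde y)\ge1$ obeys $X^{\rm new}=X+(\alpha/T_0)X^2$. Let $X_i$ be its value when $T$ first reaches $4^iT_0$. At that moment $T<2\cdot4^iT_0$, because $T$ at most doubles in a step. Therefore $X_{i+1}\ge X_i+X_i^2$, and $X_i\ge2^{2^{i-1}}$ for $i\ge1$. For the least $i$ with $2^{i-1}\ge L$, we obtain $\tilde y\le1$ and $T<32L^2T_0$.

(ii) On the pulled side, $y_j$ never exceeds $7N\varpi$. On the pushed side, no return is possible once $y_j>2N\varpi$. All the steps in question thus start with $y_j\le7N\varpi$. Each has $\alpha\le\varpi+4N(K+1)y_j^2\le B/N$. □

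Now fix $m\ge2$ and write $\tau=\tau_{m-1}$, $P=P_m$ and $Q=Q_m$. Let $D$ be the difference between the largest and the smallest member of the *triple* $(y_m,\rho_{m-1},P)$. When $\epsilon_{m-1}=+1$, the three slacks are all pushed or all pulled.

**Lemma 6.** *Suppose that all members of the triple are at least $B\tau/2$, and let $\hat y$ be the largest. Then the new reciprocals of the same three slacks satisfy*

$$D^{\rm new}\le(1-\kappa)D+\tau/(50N),$$

*where $\kappa=(\alpha/\hat y)^2$ if they are pushed and $\kappa=0$ if they are pulled.*

*Proof.* Let $G=\pm\alpha$ accordingly. Each member $y$ has $\gamma\le1+K\tau^2/y^2$, and so $G\le0.51y$ by (18). Moreover,

$$|y^{\rm new}-\Psi(y,G)|\le3(\gamma-1)y+5\varpi\le\tau/(100N).$$

For a push this follows from $\partial_g\Psi\le5$. For a pull we also use $\Psi(y,-\alpha/\gamma)\le\gamma\Psi(y,-\alpha)$. Finally,

$$\Psi(y,G)-\Psi(y',G)=\Big(1-\frac{G^2}{(y-G)(y'-G)}\Big)(y-y').$$

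The fraction lies in $[0,1]$ for a pull. For a push it lies in $[\kappa,1.09]$, and $\kappa\le0.27$. □

### 5.3. The lower bound

**Lemma 7.** *After $k\le N$ steps satisfying AS.4–AS.5 we have, for every $m\ge2$,*

$$\max\big[\,|\rho_{m-1}-y_m|,\ |P_m-y_m|,\ Q_m\,\big]\le B^4\tau_{m-1}, \tag{19}$$

$$y_m\le\tau_{m-1}/B\quad\Rightarrow\quad\rho_{m-1}\le-\tau_{m-1}. \tag{20}$$

*Proof.* Assume both statements at iterates $0,\dots,k-1$. We fix $m$ and follow its triple up to iterate $k$, stopping wherever that iterate falls in the description below.

A *visit* now means a maximal run of iterates, of index below $k$, with $y_m<\tau_m$. During a visit, (19) and (20) give successively

$$\tau_{i-1}/B<y_i<2B^4\tau_{i-1}\qquad(i=m+1,\dots,n). \tag{21}$$

None of these levels can have just changed side. Hence $\pi_m$ is constant during a visit and at the iterate preceding it.

Call the triple *tied* if $y_m\ge\tau_m$ and $D\le\tau/20$. It is tied initially. From a tied state, Lemma 6 keeps $D\le\tau/10$ up to and including the first iterate at which some member is below $B\tau/2$. By AS.4 applied to the upper bound on $w_m$,

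$$P\ge10\tau\quad\Rightarrow\quad P^{\rm new}\ge1.8\tau\ \text{ and }\ Q^{\rm new}\le3\tau. \tag{22}$$

Thus neither level has changed side at this iterate. A visit is in progress, and level $m$ is being pulled, since otherwise $y_m$ could have fallen by only $N\varpi$ from $\tau_m$. We show, in four stages, that (19) and (20) persist until the triple is tied again.

*Stage 1: descent until $P\le10\tau$.* At a common argument $y\ge10\tau$, the factor $\gamma$ of level $m-1$ is at most that of $w_m$, which is at most that of level $m$. For either level, the map $y\mapsto\Psi(y,-\alpha/\gamma(y))$ is increasing, because it adds $\alpha/(\gamma y^2)$ to the slack $1/y$ and $\gamma y^2$ increases with $y$. It is 1-Lipschitz, because $\gamma$ decreases with $y$.

Comparing the three recurrences, with an error of at most $8\varpi$ per step, gives

$$y_m\ge P-\tau/5,\qquad\rho_{m-1}\le P+\tau/5 .$$

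The second inequality remains true if level $m-1$ changes side, since afterwards $\rho_{m-1}\le2+2N\varpi$. By (22), at the end of the stage level $m$ is on its original side and

$$\tau\le y_m\le B\tau,\qquad\rho_{m-1}\le11\tau,\qquad P\le10\tau,\qquad Q\le3\tau .$$

Each step of the stage has $\alpha\le\varpi+2P^2/\tau\le\varpi+2B^2\tau$. Therefore $y_{m-1}\le5NB^2\tau$ throughout.

*Stage 2: level $m-1$ crosses, and then level $m$.* Start $T$ at $100\tau$. Until level $m$ changes side, $w_m$ is pulled, so $P\le11\tau$ and $Q\le4\tau+2(T-100\tau)$. By AS.4, $w_m$ increases by at most $1/(2Q)\le1/(2\tau)$ in a step. Hence

$$\alpha\le\varpi+P^2/(2\tau)+Q/2\le T .$$

Apply Lemma 5(i) to level $m-1$, first with $\bar\gamma=2$ and $y_*=\tau/B$, and then with $\bar\gamma=K+1$ and $y_*=5N\varpi$. Then apply Lemma 5(ii), which alone suffices if the level has already changed side. The level is on its negative side from a time $T\le T_1\overset{\rm def}{=}2\cdot10^5L^4\tau$ onwards, and is pushed there. Since $y_{m-1}\ge Y_{m-1}-K\tau/M$, we have $\rho_{m-1}\le-2\tau$ once $T>T_1+3\tau$.

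On the other hand, $Y_m\ge K\tau/2-T$, and $T_1+3\tau\le K\tau/4$. Level $m$ therefore stays on its original side, with $y_m\ge Y_m/(K+1)\ge\tau/5$, as long as $T\le T_1+3\tau$. This proves (20) up to the first change of side of level $m$.

The stage ends with the last change of side of level $m$ during the visit. Apply Lemma 5 to this level, with $\bar\gamma=K+1$ and with $2KB\tau$ added to $T$. The whole stage has duration at most $B^2\tau$, and the part after the first change has duration at most $B$. Hence $\rho_{m-1}\le-2\tau+3B$ in that part. Throughout the stage, $y_m$, $y_{m-1}$, $P$ and $Q$ are at most $8NB^2\tau$.

*Stage 3: level $m-1$ and $w_m$ return.* Let $S$ be the duration elapsed in this stage, which ends when $S$ first reaches $B^3\tau$. Level $m$ is now pushed, starting from $y_m\le2$. Hence $Y_m\ge S-N\varpi$ and $\alpha\le B+S$. If $y_m\le\tau/B$, then $S\le\tau/2$, and so $\rho_{m-1}\le-\tau$. This proves (20).

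Apply Lemma 5 with $T_0=16KNB^2\tau$. We use it for level $m-1$ with $\bar\gamma=K+1$, and for $Q$ with $\bar\gamma=2$ and $y_*=2\tau$. From a time $S\le B^3\tau/100$ onwards, level $m-1$ is on its positive side and $Q\le3\tau$. All three slacks are then pushed, and $w_m$ has $\gamma\le5$.

The stage ends with $S\le3B^3\tau$. The members of the triple are then in $[B^3\tau/10,\,7B^3\tau]$, and (19) has held throughout.

*Stage 4: synchronization.* The triple is pushed until $y_m\ge\tau_m$, and Lemma 6 applies to every step. Consider the steps that start with $B^5\tau\le y_m<\tau_m/B$, and put $y_-=y_m/2$.

Every level has $y_i\ge y_-$, by (21) for $i>m$ and by (19) for $i<m$. Similarly $\max[P_i,Q_i]\ge y_-$. This follows from (19) for $i\le m$, and from $\max[P_i,Q_i]\ge2\tau_{i-1}$ for $i>m$.

The near side of each level, and the two bounds on each $w_i$, thus contribute at most $(\alpha+\varpi)^2/y_-^2$ to the squared local length of the step. These slacks change by at most $(\alpha+\varpi)/y_-^2$. The far slacks change by at most $5n$ times as much, and together contribute at most $(\alpha+\varpi)^2/y_-^2$. Therefore

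$$1/\Gamma^2\le2n(\alpha+\varpi)^2/y_-^2,\qquad\text{and so}\qquad\alpha\ge y_m/(3\Gamma n).$$

Each of these steps raises $\log y_m$ by at most $3\alpha/y_m$, and $\hat y\le2y_m$. Over the whole range,

$$\sum\kappa\ge\frac1{36\Gamma n}\log\frac M{2B^6}\ge4\log B .$$

When the visit ends, $D\le7\tau/B+\tau/50\le\tau/20$. The triple is tied again, and the description repeats. □

**Theorem 4.** Apply the primal version to (17) from the stated starting point, with $0\le\mu\le\tau_n^{-5}$ and any step sizes satisfying AS.4. Then $[x_k]_n<0$ for all $k<2^{n-2}$, although $[x]_n=2^{n+1}-2$ at the solution.

*Proof.* Suppose that the first $k<2^{n-2}$ steps satisfy AS.5. Lemmas 7 and 1 give $\rho_n>2$ throughout, and hence $[x_k]_n<0$. It remains to verify AS.5 for the next step.

Level $n$ has always been pulled, so $y_n\le\tau_n+2N\varpi$. By (19), the barrier $b$ of the constraints (17) satisfies $\|\nabla b\|_\infty\le10\tau_n$. The step $s$ solves

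$$\nabla^2b\,s=\alpha(e_n-\mu\nabla b)$$

for some $\alpha>0$, with $t_k=\mu\alpha$ if $\mu>0$. The left-hand side of the equation for $[x]_n$ is at most $4N(K+1)(y_n^2+1)$, which gives $\alpha\le\tau_n^3$. Hence $\mu\alpha\|\nabla b\|_\infty\le1$, and $t_k<1$ if $\mu>0$. By AS.4, the step has local length at least $1/\Gamma$.

Each far side contributes at most $4N(K+1)$ to an equation. Up to errors of at most $8N(K+1)+1$, the equations therefore state that $\epsilon_nG_n=-\alpha$, that $\epsilon_jG_j=G_{j+1}$ for $j<n$, and that the input to $w_j$ is $G_j$. Any $n+1$ of these errors sum to less than $\varpi$, which proves AS.5. □

Theorem 4 applies to the inner iteration of Conn et al. (2000) when it uses the primal model, the norm defined by that model's Hessian, exact subproblem solutions, a feasibility parameter $\varsigma\ge\frac12$, and an initial radius of at least a fixed multiple of $\sqrt\mu$. Indeed, a step of local length $\theta\le\frac12$ has predicted decrease at least $\mu\theta^2/2$ and model error at most $2\mu\theta^3/3$. The radius thus never falls below a fixed multiple of $\sqrt\mu$. The successful steps satisfy AS.4 for a constant $\Gamma$, however the radius is increased.

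## 6. Conclusion

We have shown that primal affine scaling is not a polynomial algorithm, either with Dikin's steps or with long steps of fixed fraction up to one half. The same holds for Newton's method on the barrier function with a small fixed parameter. For short steps from the analytic centre of a convex quadratic program, carrying independent dual variables can reduce the iteration count from exponential to polynomial.

Two cases are not covered. Our long-step analysis stops at the fraction $1/2$, whereas convergence is known up to $2/3$. Also, our linear programs start near a vertex, and the bound from the analytic centre uses one quadratic term. We do not know whether affine scaling with a constant step fraction is polynomial when started at the analytic centre of a linear program.
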